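\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tO}{\widetilde O}
\newcommand{\dpar}{d_\parallel}

\title{\bf An Optimal Aspect Ratio for Training Deep Orthogonal Tanh Networks on Even Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At initialization, the normalized finite-width statistics of a critical tanh network with orthogonal weights saturate with depth. This has suggested that such networks have no depth-to-width cutoff and no optimal aspect ratio. We prove that gradient descent can produce both. We take a Gaussian first layer, a scalar output, the square loss and the layerwise learning rates of the effective theory, and send the width $n$ to infinity at fixed $r=L/n$. Training then has a deterministic limit whose initial neural tangent kernel does not depend on $r$. Our main theorem concerns even targets with positive labels, such as XOR with labels $0.1$ and $0.9$, on sign-symmetric data of sufficiently large effective dimension, with learning rate $\eta$ below a constant. For small $r$, learning takes at least $c\,\eta^{-1}r^{-1/2}\log(1/r)$ steps, and for sufficiently small $\eta$ any fixed accuracy is reached in this order of steps. For large $r$, fitting the mean label drives the network off criticality and suppresses its dependence on the input. Learning then takes at least $\eta^{-1}r^{\gamma}\exp(c(\eta^2r)^{1/3})$ steps, with $\gamma>0$, and hence at least $c\,r^{1/2+\gamma}$ steps however $\eta$ is tuned in this range. Training time is therefore minimized at a depth proportional to the width, in a limit with no initialization noise.
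\end{abstract}

\section{Introduction}

Initializing a multi-layer perceptron (MLP) at criticality keeps signals from growing or decaying exponentially with depth~\cite{Sch}. With Gaussian weights, the remaining finite-width effects are governed by the ratio of the depth $L$ to the width $n$~\cite{HN,RYH}. This ratio sets both the amount of feature learning and the size of the fluctuations between initializations. Roberts, Yaida and Hanin~\cite{RYH} argued that the competition between the two selects an optimal aspect ratio.

Orthogonal weights appear to remove this competition. They give depth-independent training times in linear networks~\cite{Saxe,HXP} and well-conditioned Jacobians in tanh networks~\cite{PSG}. Day, Kahn and Roberts~\cite{DKR} found that the normalized correlators of the preactivations, the neural tangent kernel (NTK) and its descendants all saturate with depth. They suggested that orthogonal tanh networks have no $L/n$ cutoff, that the aspect ratio does not determine their behavior, and that their training becomes independent of depth. Later work derived the correlator recursions and confirmed the saturation~\cite{GG,CPV}. Those results describe the network at initialization. They leave open whether a very deep network continues to learn.

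In this paper we follow training non-perturbatively in $r=L/n$, in the limit $n\to\infty$ at fixed $r$ and fixed number of steps. The limit is deterministic and learns features, which supports the proposal of~\cite{DKR} that orthogonal weights retain feature learning while removing noise. However, it depends strongly on $r$. We study even targets with positive labels on sign-symmetric data, which the initial NTK cannot fit. For small learning rates and data of large effective dimension, we prove that the network learns such a target at suitable $r$, and that the training time diverges both as $r\to0$ and as $r\to\infty$. To our knowledge this is the first proof of an optimal depth-to-width ratio for a nonlinear network trained by gradient descent (GD).

The cutoff at large $r$ is the main difficulty. A critical tanh network has an output of size $r^{-1/2}$, so it must amplify its signal to match labels of order one. GD builds the amplifier progressively, in layers ever closer to the output, and the amplified signal contracts differences between inputs. Dimensional analysis suggests a contraction of order $1/r$. That would be exactly marginal, since the gradients of all the layers together could undo it in a time of order one. We show that the contraction is stronger by a power of $r$.

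Sec.~\ref{sec:prelim} fixes notation. Sec.~\ref{sec:limit} describes the limit, treats a single GD step as a warm-up, and states the main theorem. Secs.~\ref{sec:small} and~\ref{sec:large} prove it at small and large $r$, and Sec.~\ref{sec:concl} discusses what remains open. Convergence to the limit is proved in Appendix~\ref{app}.

\section{Notation and preliminaries}\label{sec:prelim}

The network has hidden width $n$, depth $L=\lfloor rn\rfloor$ and scalar output $z^{(L)}$, where
\begin{equation}
z^{(1)}=b^{(1)}+W^{(1)}x,\qquad z^{(\ell+1)}=b^{(\ell+1)}+W^{(\ell+1)}\tanh z^{(\ell)}.
\end{equation}
We use the critical ``mixed'' initialization of~\cite{DKR}. The biases vanish, $W^{(1)}$ has independent $N(0,1/n_0)$ entries, the hidden matrices are Haar orthogonal, and $W^{(L)}$ is a uniformly random unit row. All layers are independent.

A \emph{task} is a finite set of inputs with $|x|^2=n_0$, together with probability weights and labels $y(x)$. Angle brackets denote the weighted average over inputs. Test inputs may be included with weight zero. The loss is $\cL=\frac12\av{(z^{(L)}-y)^2}$. As in~\cite{RYH,DKR}, all parameters are trained by full-batch GD, with rate $\eta/n_{\ell-1}$ for $W^{(\ell)}$ and $\eta/\ell$ for $b^{(\ell)}$, where $n_{\ell-1}$ is the fan-in.

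A task is \emph{even} if its weights and labels are invariant under $x\mapsto-x$. Its \emph{effective dimension} is $D=n_0/\|\av{xx^T}\|$. For example, $y=0.5+0.4\,x_1x_2$ on the uniform hypercube $\{\pm1\}^{n_0}$ is even and has $D=n_0$. The best constant predictor has loss $\cL_*=\frac12\operatorname{Var}(y)$. Writing $\osc f=\max f-\min f$, any predictor $f$ for labels in $[0,1]$ has
\begin{equation}\label{osc}
\cL\ge\cL_*-\osc f .
\end{equation}

At infinite width the variance obeys $K_1=1$ and $K_{\ell+1}=\E\tanh^2(\sqrt{K_\ell}Z)$, with $Z$ standard normal, so $K_\ell\sim1/(2\ell)$. By the Hermite expansion, the correlation of two inputs obeys
\[
\rho_1=x\cdot x'/n_0,\qquad \rho_{\ell+1}=\sum_{k\ \rm odd}c_{\ell,k}\,\rho_\ell^{\,k},
\]
where $c_{\ell,k}\ge0$, $\sum_kc_{\ell,k}=1$ and $0<c_{\ell,1}=1-O(\ell^{-2})$. Hence $\rho_\ell$ has a limit (see also~\cite{CPV}), which we write as $\bm\phi_x\cdot\bm\phi_{x'}$ for unit vectors with $\bm\phi_{-x}=-\bm\phi_x$.

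We need two properties of these vectors. First, entrywise multiplication by a correlation matrix does not increase the operator norm, so
\begin{equation}\label{dim}
\|\av{\bm\phi\bm\phi^T}\|\le1/D .
\end{equation}
Second, the $\bm\phi_x$, one from each antipodal pair, are linearly independent. Indeed, their Gram matrix dominates $c_{1,k}\prod_{\ell\ge2}c_{\ell,1}$ times the entrywise power $\rho_1^{\,k}$. This power tends to the identity, and $c_{1,k}>0$ for infinitely many $k$.

Throughout, $c$ and $C$ are positive constants that may change from line to line.

\section{Deterministic training at fixed aspect ratio}\label{sec:limit}

\subsection{The limiting dynamics}

Let $\bm v$ be a unit vector orthogonal to all the $\bm\phi_x$, and let $s=\ell/n\in(0,r]$. The parameters of the limit are a matrix $\cA(s)$ and a vector $\bm b(s)$ on the span of these vectors, both initially zero. With primes denoting $s$-derivatives, the forward and backward passes are
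\begin{align}
\bm h'&=\cA\bm h+\bm b-|\bm h|^2\bm h, & \sqrt{2s}\,\bm h&\to\bm\phi_x\quad(s\to0),\label{fwd}\\
-\bm d'&=(\cA^T-|\bm h|^2-2\bm h\bm h^T)\bm d, & \bm d(r)&=\bm v.\label{bwd}
\end{align}
The output is $f=\bm v\cdot\bm h(r)$. With residual $R=y-f$, one GD step is
\begin{equation}\label{gd}
\Delta\cA=\eta\av{R\,\bm d\bm h^T},\qquad \Delta\bm b=\frac\eta s\av{R\,\bm d}.
\end{equation}
The singular initial condition is defined by setting $\bm h=\bm\Psi/\sqrt q$, where
\begin{equation}\label{reg}
\bm\Psi'=\cA\bm\Psi+\sqrt q\,\bm b,\qquad q'=2|\bm\Psi|^2,\qquad\bm\Psi(0)=\bm\phi_x,\quad q(0)=0 .
\end{equation}

Suppose $\cA$ and $\sqrt s\,\bm b$ are bounded. Since $q(s)/s=2\int_0^1|\bm\Psi(\lambda s)|^2d\lambda$, the integral form of \eqref{reg} is a contraction near $s=0$. The solution extends to $r$ because the cubic term in \eqref{fwd} is dissipative. From $q'/q=2|\bm h|^2$ and \eqref{bwd},
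\begin{equation}\label{adj}
|\bm d(s)|\le e^{\int_s^{s_1}\|\cA\|}\sqrt{q(s)/q(s_1)}\;|\bm d(s_1)|\qquad(s\le s_1).
\end{equation}
Thus $\bm h=O(s^{-1/2})$ and $\bm d=O(s^{1/2})$, and \eqref{gd} preserves the boundedness assumption. By induction, after any number of steps all these functions are smooth on $(0,r]$, with derivatives bounded by powers of $1/s$.

\begin{theorem}\label{thm:limit}
For every task, every $r,\eta>0$ and every number of steps $t$, the outputs of the trained network converge in probability to $f_t(x)$ as $n\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app}. From now on $\cL_t$ denotes the loss of the limit.

At initialization $\bm h=\bm\phi/\sqrt{2s}$ and $\bm d=\sqrt{s/r}\,\bm v$, so the NTK is $1+\frac12\bm\phi_x\cdot\bm\phi_{x'}$ for every $r$. To see where $r$ enters, use $s/r$ as the depth variable and rescale
\begin{equation}\label{scale}
\bm h\to\sqrt r\,\bm h,\qquad\cA\to r\cA,\qquad\bm b\to r^{3/2}\bm b .
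\end{equation}
This gives the same system at unit aspect ratio, with labels $\sqrt r\,y$. The aspect ratio thus measures the labels against the natural size of the output. Correlators normalized by that size do not see it.

\subsection{Warm-up: a single step}

\begin{proposition}\label{prop}
For any task with labels in $[y_0,1]$, $y_0>0$, and for $\eta^2r\ge1$,
\[
\osc f_1\le Cr^{-1/2}e^{-c(\eta^2r)^{1/3}},
\]
where $c$ and $C$ depend only on $y_0$.
\end{proposition}

\begin{proof}
After one step, $\cA=\eta\,\bm v\av{y\bm\phi}^T/\sqrt{2r}$ and $\bm b=\eta\av y\bm v/\sqrt{sr}$. Write $\bm h=p\bm v+\bm\xi$ with $\bm\xi\perp\bm v$. Then $\bm\xi'=-|\bm h|^2\bm\xi$, so $|\bm\xi|^2\le1/(2s)$. Hence $p'+|\bm h|^2p$ lies between $\frac12$ and $\frac32$ times $\eta\av y/\sqrt{sr}$.

Put $\kappa=(\eta/r)^{2/3}\ge1/r$. On $[r/8,r]$ we have $c\kappa^{3/2}-Cp/r-p^3\le p'\le C\kappa^{3/2}-p^3$ and $p\ge0$. On $[r/4,r]$ it follows that $p\asymp\sqrt\kappa$ and $|\bm\xi|\le Cr^{-1/2}e^{-c\kappa(s-r/4)}$. The difference between the values of $p$ for two inputs is therefore damped at rate at least $c\kappa$, and forced by $O(\kappa^{3/2}e^{-c\kappa(s-r/4)})$. At $s=r$ it is at most $C\sqrt\kappa(1+\kappa r)e^{-c\kappa r}$, which gives the claim.
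\end{proof}

One might hope to avoid this collapse with a smaller learning rate, or to reverse it with further steps. For the tasks below, neither removes the cutoff.

\subsection{The optimal aspect ratio}

\begin{theorem}\label{thm:main}
Consider an even task with non-constant labels in $[y_0,1]$, $y_0>0$. There are positive constants $\eta_0,r_0,c,C$, depending on the task, such that for $r\le r_0$:
\begin{enumerate}
\item[(a)] If $\eta\le\eta_0$ and $\eta t\le c\,r^{-1/2}\log(1/r)$, then $\osc f_t\le Cr^{1/4}$.
\item[(b)] For each $\varepsilon\in(0,\frac12)$ and all $\eta$ sufficiently small in terms of $r$, $\varepsilon$ and the task, $\cL_t\le\varepsilon$ at $t=\lceil C\eta^{-1}r^{-1/2}\log(1/(r\varepsilon))\rceil$.
\end{enumerate}
There are also positive constants $D_*,r_1,\eta_0,\gamma,c,C$, depending only on $y_0$, such that:
\begin{enumerate}
\item[(c)] If $D\ge D_*$, $r\ge r_1$ and $\eta\le\eta_0$, then
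\[
\osc f_t\le Cr^{-1/2}\qquad\text{whenever}\qquad\eta t\le r^\gamma\exp\!\big(c(\eta^2r)^{1/3}\big).
\]
\end{enumerate}
The oscillations in (a) and (c) include any test inputs.
\end{theorem}

\begin{corollary}\label{cor}
Assume also $D\ge D_*$, and fix $\varepsilon\in(0,\cL_*/2)$. There are $0<r_-<r_0<r_+<\infty$ and $\tau>0$ such that the following holds for every sufficiently small $\eta$. At aspect ratio $r_0$, the loss after $\lceil\tau/\eta\rceil$ steps is at most $\varepsilon$. At every $r\notin[r_-,r_+]$, it is at least $\cL_*-\varepsilon$ throughout those steps. In particular, the number of steps needed to reach loss $\varepsilon$ is minimized inside $[r_-,r_+]$.

Moreover, for large $r$, every $\eta\le\eta_0$ needs at least $c\,r^{1/2+\gamma}$ steps to reach loss $\varepsilon$.
\end{corollary}

\begin{proof}
Take $\tau$ from (b) at $r=r_0$, and apply (a), (c) and \eqref{osc}. For the last claim, put $N=\eta\sqrt r$. The number of steps in (c) is $r^{1/2+\gamma}N^{-1}e^{cN^{2/3}}$, and $N^{-1}e^{cN^{2/3}}$ is bounded below.
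\end{proof}

The proofs use the symmetry of the task. Suppose
\[
\cA=\alpha\,\bm v\bm v^T+a,\qquad\bm b=b\,\bm v,
\]
where $a$ acts on $\bm v^\perp$. Then the $\bm v$-components of $\bm h$ and $\bm d$ are even in $x$, and the other components are odd. So \eqref{gd} preserves this form. Write
\[
\bm h=p\bm v+\bm\xi,\qquad\bm\Psi=P\bm v+\bm\psi,\qquad\bm d=\dpar\bm v+\bm d_\perp,\qquad g=|\bm\psi|^2,\qquad u=|\bm\xi|^2=g/q .
\]
Then $\bm\psi'=a\bm\psi$, $\bm\psi(0)=\bm\phi_x$, and
\begin{equation}\label{scalar}
p'=(\alpha-p^2-u)p+b,\qquad q'=2p^2q+2g,\qquad f=p(r).
\end{equation}
The input enters only through $g$.

\section{Slow feature learning at small aspect ratio}\label{sec:small}

Here we prove parts (a) and (b). Constants may depend on the task. Put $\epsilon=\sqrt r$, rescale by \eqref{scale}, and set $\beta=\sqrt s\,b$. Training is then ordinary GD on $\widehat\cL=\frac12\av{(F-\epsilon y)^2}$, where $F=\epsilon f$, in the Hilbert space of $\theta=(\alpha,a,\beta)\in L^2[0,1]$.

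The fixed-point form of \eqref{reg} shows that $F$ is analytic near $\theta=0$. Put $a_x=\bm\phi_x^Ta\bm\phi_x$. Using $g=1+2\int_0^sa_x+O(\|\theta\|^2)$ in \eqref{reg}, we find
\begin{gather}
F=\int\beta+\int\beta(s)\int_s^1\alpha+\int(\cK\beta)\,a_x+O(\|\theta\|^3),\label{expand}\\
(\cK\beta)(s')=\int_0^1\big[(1-s'/s)_+-(1-s')\big]\beta(s)\,ds .\nonumber
\end{gather}
Let $\tilde y=y-\av y$, $Z=F-\av F$ and $e=\epsilon\av y-\av F$, and write $|\cdot|$ for the root-mean-square norm over inputs. Then
\[
-\nabla\widehat\cL=e\nabla\av F+(\nabla Z)^T(\epsilon\tilde y-Z).
\]
Here $Z=Z_2+O(\|\theta\|^3)$ with $Z_2=\int(\cK\beta)(a_x-\av{a_x})$. Also $\nabla\av F=\bm1+O(\|\theta\|)$, where $\bm1$ is the unit vector with $\beta\equiv1$ and $\alpha=a=0$.

\subsection{Lower bound on the training time}

Let $\tau=\eta t$, and let $\Lambda$ be $\epsilon$ plus the largest value of $\|\theta\|$ so far. While $\Lambda\le\sqrt\epsilon$, one step gives $e\to(1-\eta(1+O(\Lambda)))e+O(\eta\epsilon\Lambda)$. Hence
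\begin{equation}\label{fast}
|e|\le\epsilon\exp(-\tau/2)+C\epsilon\Lambda .
\end{equation}
Since $\|\Delta\theta\|\le C\eta(|e|+\epsilon\Lambda)$, Gr\"onwall's inequality gives $\Lambda\le C\epsilon\exp(C\epsilon\tau)$. For $\tau\le c\,\epsilon^{-1}\log(1/\epsilon)$ we thus have $\Lambda\le C\epsilon^{3/4}$, and $\osc f\le C\Lambda^2/\epsilon\le C\epsilon^{1/2}$. This proves (a).

\subsection{Convergence to zero loss}

Now consider gradient flow, for which the same bounds hold. Let $\theta_\perp$ be the component of $\theta$ orthogonal to $\bm1$. Define the gain over the constant predictor by
\[
\cG=\epsilon^2\cL_*-\widehat\cL=\epsilon\av{\tilde yZ}-\tfrac12|Z|^2-\tfrac12e^2 .
\]

\emph{Linear stage.} Put $\mathcal Q(\theta)=\av{\tilde yZ_2}=\int(\cK\beta)\operatorname{tr}(aY)$, where $Y=\av{\tilde y\bm\phi\bm\phi^T}$. The linear independence from Sec.~\ref{sec:prelim} gives $Y\ne0$. By \eqref{expand}, $\int\beta=\epsilon\av y-e+O(\Lambda^2)$. Together with \eqref{fast}, this shows that on bounded intervals of $\hat\tau=\epsilon\tau$, the function $\theta_\perp/\epsilon$ converges as $\epsilon\to0$ to the solution of
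\[
d\zeta/d\hat\tau=j+J\zeta,\qquad\zeta(0)=0 .
\]
Here $J$ is the Hessian of $\mathcal Q$ restricted to $\bm1^\perp$, and $j=\av y(\cK1)Y$ lies in the $a$-block.

We have $(\cK1)(s)=s\log s$. The function $\cK^T\cK1$ is continuous, positive on $(0,1)$ and zero at $s=1$. It is therefore not constant, so $Jj\ne0$. The operator $J$ is compact and symmetric, and it anticommutes with $a\mapsto-a$. The spectral measure of $j$ is thus symmetric, and has a largest atom $\lambda>0$. It follows that $\|\zeta\|$ increases to infinity and $\mathcal Q(\av y\bm1+\zeta)/\|\zeta\|^2\to\lambda/2$.

So for any large $N$ and all small enough $\epsilon$, there is a time $\tau_1=O(1/\epsilon)$ at which
\[
N\epsilon\le\|\theta\|=O(\epsilon),\qquad\cG\ge\tfrac13\lambda\epsilon\|\theta\|^2 .
\]
From now on let $\Lambda$ be $\|\theta(\tau_1)\|$ plus the length of the path since $\tau_1$. It dominates all earlier values of $\|\theta\|$ up to a constant, so $|e|\le C\epsilon\Lambda$ while $\Lambda\le\sqrt\epsilon$. The constants below do not depend on $N$.

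\emph{Escape.} We adapt the normalized-margin argument of~\cite{LL}. While $\Lambda\le\sqrt\epsilon$ we have $|\int\beta|\le C\epsilon$, so Euler's identity gives $\theta_\perp\cdot\nabla Z=2Z+O(\epsilon\Lambda)$. Hence
\begin{equation}\label{euler}
\Lambda\|\nabla\cG\|\ge\theta_\perp\cdot\nabla\cG\ge2\cG-C(\Lambda^4+\epsilon^2\Lambda).
\end{equation}
Since $d\cG/d\Lambda=\|\nabla\cG\|$, we obtain $d(\cG/\Lambda^2)/d\Lambda\ge-C(\Lambda+\epsilon^2/\Lambda^2)$. Integrating,
\[
\cG/\Lambda^2\ge\lambda\epsilon/3-C\Lambda^2-C\epsilon/N\ge\lambda\epsilon/4
\]
for $\Lambda\le c\sqrt\epsilon$, once $N$ is fixed large enough. Then \eqref{euler} gives $d\Lambda/d\tau\ge c\epsilon\Lambda$. After a time $O(\epsilon^{-1}\log(1/\epsilon))$ we reach $\Lambda=c\sqrt\epsilon$, and there $\cG\ge c\epsilon^2$.

\emph{Fitting.} The gain never decreases, so $|Z|\ge c\epsilon$ from then on. Fix a large constant $M$ and suppose $\Lambda\le M\sqrt\epsilon$, with $\epsilon$ small in terms of $M$. Then $|Z_2|\ge c\epsilon$, which forces $\|\cK\beta\|\ge c\epsilon/\Lambda$.

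Put $\widetilde R=\epsilon\tilde y-Z$, an even centered function. Linear independence gives $\|\av{\widetilde R\bm\phi\bm\phi^T}\|_F\ge c|\widetilde R|$. The $a$-component and the $\bm1$-component of the gradient therefore have norms at least
\[
(c\epsilon/\Lambda-C\Lambda^2)|\widetilde R|-C\Lambda|e|\qquad\text{and}\qquad|e|/2-C\Lambda|\widetilde R|,
\]
respectively. Since $\Lambda^3\ll\epsilon$, these give $\|\nabla\widehat\cL\|\ge c(\epsilon/\Lambda)\widehat\cL^{1/2}$, with $c$ independent of $M$. Thus $d\log\Lambda\le-C\epsilon^{-1}d\widehat\cL^{1/2}$. As $\widehat\cL\le\epsilon^2$, the length $\Lambda$ grows by at most a constant factor independent of $M$. For large $M$ it never reaches $M\sqrt\epsilon$.

Consequently $d\widehat\cL/d\tau\le-c\epsilon\widehat\cL$ for all later times. As $\eta\to0$, GD converges to this flow on bounded time intervals. This proves (b).

\section{Loss of criticality at large aspect ratio}\label{sec:large}

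We now prove (c), in the original variables. Constants depend only on $y_0$. We take $r$ large and $\eta_0$ small.

\subsection{The first steps}

Let $t_*=\lceil c_0/(\eta\sqrt r)\rceil$ for a small constant $c_0$, and define
\[
\vartheta=\eta t_*,\qquad\kappa=(\vartheta/r)^{2/3},\qquad\text{so that}\qquad\kappa r\ge\max\{c,(\eta^2r)^{1/3}\}.
\]
In the variables \eqref{scale}, each step changes $(\cA,\sqrt s\,\bm b)$ by $O(\eta\sqrt r)$ in sup norm, as long as these parameters are small. So they are $O(c_0)$ for $t<t_*$. In the original variables, this gives $\dpar=\sqrt{s/r}\,(1+O(c_0))$ and $|f|\le Cr^{-1/2}$ for $t<t_*$. At $t=t_*$ we obtain
\begin{equation}\label{start}
b\asymp\vartheta/\sqrt{sr},\qquad0\le\alpha\le C/r,\qquad\int_0^r\|a\|\le0.1 .
\end{equation}
If $t_*=1$, then $\alpha$ and $a$ vanish. Otherwise $\vartheta\sqrt r\le2c_0$, and their rescaled values are $O(c_0)$. The sign of $\alpha$ follows from the positivity of $w$, shown next.

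\subsection{Response functions}

Put $w=p\,\dpar$, $\mu=-\frac12\bm\xi\cdot\bm d_\perp$ and $\omega=\bm h\cdot\bm d=w-2\mu$. When $b>0$ we have $p>0$, and \eqref{fwd}--\eqref{bwd} give
\begin{equation}\label{wmu}
w'=(2p^2+b/p)w-4p^2\mu,\qquad\mu'=2u\mu-uw=-u\omega,\qquad(\omega/q)'=b\,\dpar/q,
\end{equation}
with $w(r)=f$ and $\mu(r)=0$. Read backwards in $s$, the system for $(w,\mu)$ has nonnegative off-diagonal coefficients. Hence $w>0$ and $\mu\ge0$.

Regard $(\alpha,b,g)$ as independent data for \eqref{scalar}. Differentiating $w\,\delta\log p+\mu\,\delta\log q$ in $s$ gives the variation formula
\begin{equation}\label{var}
\delta f=\int_0^r\big(w\,\delta\alpha+\dpar\,\delta b-u\omega\,\delta\log g\big)\,ds .
\end{equation}
The same formula applies with any other endpoint. In particular, $p(s)$ is increasing in $\alpha$ and $b$.

The updates are $\Delta\alpha=\eta\av{Rw}$ and $\Delta b=\eta\av{R\dpar}/s$. For $a$, note that
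\[
(\bm d_\perp/\sqrt q)'=-a^T\bm d_\perp/\sqrt q+2\omega\bm\psi/q,\qquad\bm d_\perp\bm\xi^T=(\bm d_\perp/\sqrt q)\bm\psi^T,
\]
and that $\bm\psi(s)$ is an $x$-independent linear image of $\bm\phi_x$. If $\int\|a\|\le0.3$ and $|R|\le C$, then Cauchy--Schwarz and \eqref{dim} give
\begin{equation}\label{da}
\|\Delta a(s)\|\le C\eta D^{-1/2}\max_x\int_0^ru|\omega| .
\end{equation}

Call $(\alpha,b,g)$ \emph{admissible} if $\alpha$ and $\sqrt s\,b$ are bounded and:
\begin{itemize}
\item $\alpha\ge-1/r$;
\item $b$ is at least half of the lower bound in \eqref{start};
\item $g(0)=1$ and $\log g$ has total variation at most $0.6$.
\end{itemize}
The last condition holds for every input when $\int\|a\|\le0.3$. It implies $\frac12\le g\le2$, $q\ge s$ and $u\le2/s$. For $0\le k\le r/2$, define the contraction over the last $k$ units of depth by
\[
Q(k)=\exp\Big(2\int_{r-k}^rp^2\Big),\qquad m=1/Q(r/2).
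\]
For $k>r/2$, set $Q(k)=Q(r/2)$. Finally, put $w_0(s)=f\exp\big(-\int_s^r(2p^2+b/p)\big)$.

\begin{lemma}\label{lem:resp}
For an admissible triple:
\begin{enumerate}
\item[(i)] $p\ge c\sqrt\kappa$ on $[r/4,r]$.
\item[(ii)] $\int u|\omega|\le8fm$ and $w_0\le w\le w_0+8fm$. In particular, $w(s)\le Cf/Q(r-s)$.
\item[(iii)] If $\int_0^{r/2}|\alpha|\le X$, then $\dpar(s)\le C_Xf\sqrt s/Q(r-s)$.
\item[(iv)] Let bars denote the solution with the same $\alpha,b$ and with $g\equiv1$. Then $p\asymp\bar p$, $Q\asymp\bar Q$ and $|f-\bar f|+|w-\bar w|\le C\bar f\bar m$. Under the hypothesis of (iii), also $|\dpar-\bar d_\parallel|\le C_X\bar f\bar m\sqrt s$.
\end{enumerate}
For any other endpoint $s_1\in[r/2,r]$, the corresponding adjoint satisfies $w\le2p(s_1)$ and, under the hypothesis of (iii), $\dpar\le C_Xp(s_1)\sqrt s$.
\end{lemma}

\begin{proof}
(i) On $[r/8,r]$ we have $p'\ge c\kappa^{3/2}-Cp/r-p^3$, and $\kappa r\ge c$.

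(ii) The product $b\,\dpar$ is bounded, so the last equation of \eqref{wmu} gives $\omega\to0$ as $s\to0$. Since $w\to0$ as well, $\mu(0)=0$ and $\int u\omega=0$. The same equation gives $\omega/q\le f/q(r)$. With $G(s)=\int_0^sg$, it follows that
\begin{equation}\label{mu}
\sup\mu\le\int u\omega_+=\tfrac12\int u|\omega|\le fG(r)/q(r).
\end{equation}
Now use $G(r)\le2r$ and $q(r)\ge q(r/2)/m\ge r/(2m)$. Integrating the equation for $w$ gives $0\le w-w_0\le2\sup\mu$. Since $q\ge2G$, we also have $w\le2f$.

(iii) For $s\ge r/2$, use $\dpar=w/p$ with (i) and (ii). For smaller $s$, note that $(p,\sqrt u)$ solves \eqref{fwd} in the plane with $\cA=\operatorname{diag}(\alpha,g'/2g)$, and its adjoint is $(\dpar,-2\mu/\sqrt u)$. At $s=r/2$, by \eqref{mu},
\[
\mu/\sqrt u\le Cfr\sqrt{q(r/2)}/q(r)\le Cfm\sqrt r .
\]
So the adjoint has norm at most $Cfm\sqrt r$ there. Since $P'\ge-P/r$, the function $q'=2(P^2+g)$ is increasing up to a constant factor. Hence $q(s)/q(r/2)\le Cs/r$, and \eqref{adj} finishes the proof. The same arguments for (ii) and (iii) apply to other endpoints.

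(iv) Interpolate along $g^\lambda$, $0\le\lambda\le1$. By \eqref{var} and \eqref{mu} with endpoint $s$,
\[
|\partial_\lambda\log p(s)|\le2G(s)/q(s)\le1 .
\]
For $s\ge r/2$ this is also at most $CE(s)$, where $E(s)=\exp(-2\int_{r/2}^sp^2)=mQ(r-s)$. Since $\int_s^r2p^2E\le E(s)$, we obtain the claims for $p$, $Q$ and $f$.

For $s\ge r/2$, put $B=\int_s^rb/p$. Then $|\partial_\lambda\log w_0(s)|\le CE(s)(1+B)$, while $w_0(s)=fm\,e^{-B}/E(s)$. Thus $|\partial_\lambda w_0|\le Cfm$, and (ii) gives the claim for $w$. The claim for $\dpar=w/p$ follows from (i) and $wE\le Cfm$. For $s\le r/2$, parts (ii) and (iii) already bound each term separately.
\end{proof}

\subsection{The cascade toward the output}

We measure the progress of training by
\[
S_t=\kappa+\eta\sum_{t_*\le t'<t}\bar f_{t'} .
\]
Let $t_1$ be the first time at which $S_t\ge c_1$, for a small constant $c_1$ fixed below.

\begin{lemma}\label{lem:casc}
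There is $\gamma_1>0$ such that, if $D\ge D_*$, the following hold for $t_*\le t\le t_1$. The parameters $\alpha_t$ and $b_t$ are nondecreasing in $t$. We have $\int\|a_t\|\le0.2$, $\int_0^{r/2}\alpha_t\le C$, $\bar f_t^{\,2}\le CS_t$ and $\max\{f_t,\bar f_t\}\le y_0/2$. Finally,
\begin{equation}\label{key}
\bar Q_t(k)\ge c\,(1+kS_t)^{1+\gamma_1}e^{c\kappa k}\qquad(0\le k\le r/2).
\end{equation}
\end{lemma}

\begin{proof}
Assume the claims at all times in $[t_*,T)$. At those times $y_0/2\le R\le1$. Hence $\alpha_t$, $b_t$ and $\bar p_t$ are nondecreasing in $t$ up to time $T$. In Steps 1--3, $p$ and $u$ denote the solution with $g\equiv1$.

\emph{Step 1: upper bounds.} Let $t\le T$. Lemma~\ref{lem:resp} gives $\alpha_t\le CS_t$. On $[r/4,r]$, part (i) gives $\Delta b\le C\Delta\alpha/(r\sqrt\kappa)$ at every step, so
\begin{equation}\label{bb}
b_t\le C\kappa^{3/2}+C\alpha_t/(r\sqrt\kappa)\le CS_t^{3/2}.
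\end{equation}
Thus $p_t'\le CS_tp_t+CS_t^{3/2}-p_t^3$ there. Since $S_t\ge c/r$, this yields
\begin{equation}\label{pup}
p_t^2\le CS_t\qquad\text{on }[r/2,r].
\end{equation}

\emph{Step 2: a lower bound on $\alpha$.} Fix $\nu\in(0,1)$, to be chosen later, and let $K=\frac\nu2\min\{r,1/\kappa\}$. Constants do not depend on $\nu$ until it is chosen. From \eqref{scalar}, $\alpha/p\le p'/p^2+p+u/p$. Together with \eqref{bb} and Lemma~\ref{lem:resp}(i), this gives, for $k\le K$,
\[
\int_{r-k}^r\frac{b_t}{p_t}\le C+\frac C{\sqrt r}\int_{r-k}^rp_t .
\]
For any constant $C'$ we have $C'p/\sqrt r\le2\nu p^2+C'^2/(8\nu r)$, and $k\le\nu r$. So Lemma~\ref{lem:resp}(ii) and (iv) give, for every input and every $t<T$,
\[
w_t(r-k)\ge c\,\bar f_t\,\bar Q_t(k)^{-1-\nu}.
\]

Put $\widehat Q=\bar Q_T^{1+\nu}$ and $k_t=\min\{k,1/S_t\}$. By \eqref{pup}, $\bar Q_t(k_t)\le C$. Since $p_t\le p_T$, we also have $\bar Q_t(k)/\bar Q_t(k_t)\le\bar Q_T(k)/\bar Q_T(k_t)$. Summing the updates gives
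\begin{gather}
\alpha_T(r-k)\ge c\sum_{t_*\le t<T}(S_{t+1}-S_t)\frac{\widehat Q(k_t)}{\widehat Q(k)}\ge c\,\frac{I(k)}{\widehat Q(k)},\label{alow}\\
I(k)=\int_\kappa^{S_T}\widehat Q(\min\{k,1/S\})\,dS .\nonumber
\end{gather}
The sum dominates the integral because the integrand is nonincreasing in $S$. This requires no bound on the size of individual steps.

The function $I$ is nondecreasing. For $1/S_T\le k\le K$, a change of variables gives
\begin{equation}\label{I}
I(k)\ge\frac{\widehat Q(k)}{2k}+I_0(k),\qquad I_0(k)=\int_{1/S_T}^k\frac{\widehat Q(k')}{k'^2}\,dk' .
\end{equation}

\emph{Step 3: the exponent.} Let $V(s)=1/\bar Q_T(r-s)$, so that $V'=2p_T^2V$. By \eqref{scalar},
\[
V''/V'=2(\alpha+b/p-u)\ge2\alpha-2/r\qquad\text{on }[r/2,r].
\]
On $[r-K,r-k]$, \eqref{alow} gives $\alpha\ge cI(k)V^{1+\nu}$. Integrating $(e^{2s/r}V')'\ge2\alpha e^{2s/r}V'$ over this interval, we get
\[
V'(r-k)\ge cI(k)\big(V(r-k)^{2+\nu}-V(r-K)^{2+\nu}\big).
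\]
It follows that
\begin{equation}\label{ode}
\frac{d\widehat Q}{dk}\ge c\,I(k)\Big(1-\frac{\bar Q_T(k)}{\bar Q_T(K)}\Big).
\end{equation}

For $k\le K/2$, the last factor is at least $c\nu$ by Lemma~\ref{lem:resp}(i). Hence $d\log\widehat Q/d\log k\ge c\nu$ on $[1/S_T,K/2]$. There is thus a fraction $K_1$ of $K$, depending only on $\nu$, such that either $K_1<2/S_T$ or $\bar Q_T(K)\ge2\bar Q_T(K_1)$. In the first case $kS_T$ is bounded on $[0,K]$, and \eqref{key} is trivial there.

In the second case, \eqref{I} and \eqref{ode} give, on $[2/S_T,K_1]$,
\begin{equation}\label{eul}
\frac{d\widehat Q}{dk}\ge c_2I_0,\qquad\frac{dI_0}{dk}=\frac{\widehat Q}{k^2},
\end{equation}
where $c_2\in(0,1]$ does not depend on $\nu$. Define $\gamma_0>0$ by $\gamma_0(1+\gamma_0)=c_2$. The pair
\[
\big((kS_T)^{1+\gamma_0},\ S_T(kS_T)^{\gamma_0}/\gamma_0\big)
\]
solves \eqref{eul} with equality. At $k=2/S_T$ we have $\widehat Q\ge1$ and $I_0\ge S_T/2$. The coefficients in \eqref{eul} are nonnegative, so comparison gives $\widehat Q\ge c(kS_T)^{1+\gamma_0}$ on $[2/S_T,K_1]$.

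Now choose $\nu=\gamma_0/3$ and put $1+\gamma_1=(1+\gamma_0)/(1+\nu)>1$. Since $K_1\asymp K\asymp1/\kappa$ and $\bar Q_T$ is increasing, \eqref{key} holds for $k\le K$. For $k\ge K$, Lemma~\ref{lem:resp}(i) gives $\bar Q_T(k)\ge\bar Q_T(K)e^{c\kappa(k-K)}$. This proves \eqref{key}.

\emph{Step 4: closing the induction.} We claim that
\begin{equation}\label{sum}
\sum_{t_*\le t<T}\eta r\bar f_t\bar m_t=\sum_{t_*\le t<T}r\bar m_t(S_{t+1}-S_t)\le C .
\end{equation}
By \eqref{pup}, $S_{t+1}-S_t\le C\eta\sqrt{S_t}$. When $S_t\ge\eta^2$ we have $S_{t+1}\le CS_t$, so by \eqref{key} these terms sum to at most $C\int_\kappa^\infty r(rS)^{-1-\gamma_1}dS\le C$. The remaining increments of $S$ total at most $C\eta^2$. They contribute at most $C\eta^2re^{-c\kappa r}$, which is bounded because $\kappa r\ge(\eta^2r)^{1/3}$.

By \eqref{da}, \eqref{sum} and Lemma~\ref{lem:resp},
\[
\int\|a_T\|\le0.1+CD^{-1/2},\qquad\int_0^{r/2}\alpha_T\le C .
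\]
Choose $D_*$ so that the first bound is at most $0.2$. None of these constants depends on $c_1$. Finally, $S_T\le2c_1$ if $\eta_0$ is small, so $f_T$ and $\bar f_T$ are at most $C\sqrt{c_1}$. Choose $c_1$ so that this is at most $y_0/2$.
\end{proof}

Since $\bar f_t\ge c\sqrt\kappa$, the time $t_1$ is finite. For $t_*\le t\le t_1$,
\[
\osc f_t\le C\bar f_t\bar m_t\le C\sqrt{S_t}/(rS_t)\le Cr^{-1/2}.
\]

\subsection{The plateau}

After $t_1$ the residuals may change sign, so the parameters need no longer increase. We show that they can decrease only very slowly.

Let $\mathcal C$ be the convex set of pairs $(\alpha,b)$ satisfying
\[
\alpha\ge\alpha_{t_1}-\frac{c_3}r,\qquad b\ge b_{t_1}-\frac{c_3}{r\sqrt s},\qquad\int_0^{r/2}|\alpha|\le X,
\]
where $X$ exceeds the bound in Lemma~\ref{lem:casc} by one and $c_3$ is small. These pairs are admissible. By monotonicity, $\bar p$ is smallest when the first two constraints are equalities. Apply \eqref{var} and the last sentence of Lemma~\ref{lem:resp} along the segment from that pair to $(\alpha_{t_1},b_{t_1})$. This shows that $\bar p\ge(1-Cc_3)\bar p_{t_1}$ on $[r/2,r]$, everywhere in $\mathcal C$.

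Choose $c_3$ small and use $S_{t_1}\ge c_1$ in \eqref{key}. Throughout $\mathcal C$ we obtain $\bar Q(k)\ge c(1+k)^{1+\gamma_1/2}e^{c\kappa k}$ for $k\le r/2$. Hence
\begin{equation}\label{plat}
\bar m\le M:=Cr^{-1-\gamma_1/2}e^{-c\kappa r},\qquad\int_0^r\frac{\bar w}{\bar f}\,ds+\int_0^r\frac{\bar d_\parallel}{\bar f\sqrt s}\,ds\le C .
\end{equation}

Put $e_t=\av y-\bar f_t$ and $\tau=\eta(t-t_1)$. We prove by induction that, while $\tau\le c(Mr)^{-1/2}$,
\begin{equation}\label{ind}
(\alpha_t,b_t)\in\mathcal C,\qquad\int\|a_t\|\le0.3,\qquad e_t\ge-C_1M\tau .
\end{equation}
This holds at $t_1$. Given \eqref{ind}, we have $\bar f_t\le2$, so Lemma~\ref{lem:resp} and \eqref{da} give
\begin{equation}\label{upd}
\Delta\alpha=\eta e_t\bar w+O(\eta M),\qquad\Delta b=\frac{\eta e_t\bar d_\parallel}s+O\Big(\frac{\eta M}{\sqrt s}\Big),\qquad\|\Delta a\|\le C\eta M .
\end{equation}
Also $|\Delta\alpha|\le C\eta M$ on $[0,r/2]$.

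Sum these bounds over the steps since $t_1$. The total decrease of $\alpha$, and that of $\sqrt s\,b$, is at most $CM(\tau+C_1\tau^2)$. The increases of $\int\|a\|$ and $\int_0^{r/2}|\alpha|$ are at most $CMr\tau$. Since $Mr$ is small, the first two claims of \eqref{ind} hold at the next step.

The segment between the two iterates therefore lies in $\mathcal C$. Applying \eqref{var}, \eqref{plat} and \eqref{upd} along it gives $\Delta\log\bar f\le C\eta((e_t)_++M)$. For small $\eta_0$ this implies $e_{t+1}\ge\min\{e_t,0\}-C_1\eta M$, with $C_1$ independent of $t$. This completes the induction.

Throughout this period, $\osc f_t\le CM$. For large $r$, its duration satisfies
\[
c(Mr)^{-1/2}\ge r^{\gamma_1/8}\exp\!\big(c(\eta^2r)^{1/3}\big).
\]
This proves Theorem~\ref{thm:main}(c), with $\gamma=\gamma_1/8$. \qed

\subsection{Relation to previous work}

The optimal ratio proposed in~\cite{RYH} comes from a perturbative information-theoretic criterion for Gaussian weights. The optimum here has a different origin, since the limit has no fluctuations. It is consistent with the saturation found in~\cite{DKR,GG} and with the limit of infinite width followed by infinite depth in~\cite{CPV}. By \eqref{scale}, $r$ acts through the size of the labels, which controls the departure from lazy training~\cite{COB}.

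Deep linear orthogonal networks train in a number of steps independent of depth~\cite{Saxe,HXP}. Corollary~\ref{cor} shows that this can fail for tanh, even though the initial NTK is independent of $r$. Ref.~\cite{PSG} measured training times growing like $\sqrt L$ for orthogonal tanh networks. That experiment used stochastic gradients and an accuracy threshold, so our bound $r^{1/2+\gamma}$ concerns a different quantity.

Limits at fixed $L/n$ are known for Gaussian networks at initialization~\cite{HN,LNR}, and have been used to study how depth affects Bayesian inference with shaped activations~\cite{HZ,HJ}. Equations \eqref{fwd}--\eqref{gd} have the form of a neural ODE with its adjoint~\cite{NODE}. Averaging over independent random layers also produces ODE limits for trained residual networks~\cite{Chizat,CCM}. Our network has neither skip connections nor a shaped activation.

\section{Conclusion and outlook}\label{sec:concl}

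For even targets with positive labels and large effective dimension, orthogonal tanh networks trained with small learning rates have a depth-to-width cutoff and an optimal aspect ratio. When $L/n$ is small, features are learned slowly. When it is large, GD destroys the criticality of the initialization while fitting the mean label. Neither effect appears in the initial NTK.

Several questions remain. We take $n\to\infty$ before varying $r$, so we prove nothing about infinite depth at fixed width. In particular, we do not contradict the experiments of~\cite{DKR}, which have $L/n<2$. We do not compute $\gamma$ or locate the optimum, and we prove convergence to zero loss only for small $r$. A nonzero mean label is essential, since for centered even labels the limit never moves. Finally, Proposition~\ref{prop} shows that the collapse itself needs neither symmetry nor high dimension, but our proof that it persists uses both. Removing them would require control of the off-diagonal blocks of $\cA$.

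\appendix
\section{Convergence to the limit}\label{app}

We prove Theorem~\ref{thm:limit}. Constants may depend on the task and on $r$, $\eta$ and $t$. The symbol $\tO$ also hides powers of $\log n$. All statements hold with probability tending to one.

\subsection{A rotating frame}

Complete the last row of weights to a Haar matrix; the added rows receive no gradient. Using the initial weights, set $U_1=I$ and $U_{\ell+1}=W^{(\ell+1)}U_\ell$. Then $U_2,\dots,U_L$ are independent Haar matrices. Define
\[
h_\ell=U_\ell^Tz^{(\ell)},\qquad\sigma_\ell(h)=U_\ell^T\tanh(U_\ell h),\qquad\bm v=U_L^Te_1,
\]
and write the trained parameters as $W^{(\ell+1)}=U_{\ell+1}(I+A_{\ell+1})U_\ell^T$ and $b^{(\ell)}=U_\ell B_\ell$. The output is $\bm v\cdot h_L$, and the two passes are
\[
h_{\ell+1}=(I+A_{\ell+1})\sigma_\ell(h_\ell)+B_{\ell+1},\qquad d_\ell=\nabla\sigma_\ell(h_\ell)(I+A_{\ell+1})^Td_{\ell+1},\qquad d_L=\bm v .
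\]
With $R$ now the residual of the network, the GD updates are exactly
\begin{equation}\label{fin}
\Delta A_{\ell+1}=\frac\eta n\av{R\,d_{\ell+1}\sigma_\ell(h_\ell)^T},\qquad\Delta B_\ell=\frac\eta\ell\av{R\,d_\ell}.
\end{equation}
The first-layer update changes $h_1$ by $O(\max_x|R\,d_1|)$.

Each $\sigma_\ell$ is $1$-Lipschitz. For fixed $h$, the moments of the Haar measure give
\begin{equation}\label{mean}
\E\sigma_\ell(h)=h-\frac{|h|^2h}{n+2}+O\Big(\frac{|h|^5}{n^2}\Big),\qquad\E\nabla\sigma_\ell(h)=I-\frac{|h|^2I+2hh^T}{n+2}+\tO\Big(\frac{|h|^4}{n^2}\Big).
\end{equation}

\subsection{Early layers at initialization}

We claim that there is $c_4\in(0,2/5)$ such that, at initialization,
\begin{equation}\label{early}
|h_\ell|^2\le\frac{Cn}\ell\quad(\ell\le n),\qquad\Big|\frac{2\ell}nh_\ell(x)\cdot h_\ell(x')-\bm\phi_x\cdot\bm\phi_{x'}\Big|\le n^{-c_4}\quad(\sqrt n\le\ell\le n).
\end{equation}

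Let $\widehat K_\ell$ be the Gram matrix of $h_\ell(x),h_\ell(x')$ divided by $n$, and put $\nu=n^{-2/5}$. For $\ell\ge2$, given the earlier layers, the preactivations have the law of $\Gamma(\Gamma^T\Gamma/n)^{-1/2}\widehat K_\ell^{1/2}$, where $\Gamma$ is a standard Gaussian $n\times2$ matrix. By orthogonality, each entry of $\widehat K_\ell-\widehat K_{\ell+1}$ is an empirical mean of $zz'-\tanh z\tanh z'$. This function is bounded by a constant times the fourth power of $|z|+|z'|$, and its gradient by a constant times the third power. Gaussian moment bounds and a union bound over $\ell\le n$ give
\[
\widehat K_{\ell+1}=\Phi(\widehat K_\ell)+O\big(\nu(\operatorname{tr}\widehat K_\ell)^2\big),
\]
where $\Phi$ is the infinite-width covariance map. The same holds for $\ell=1$, and $\widehat K_1$ is within $O(\nu)$ of its mean.

On the diagonal, $\Phi(K)=K-2K^2+O(K^3)$, and $K-\Phi(K)\asymp K^2$ for bounded $K$. So the inverse variances have increments bounded above and below, and equal to $2+O(1/\ell+\nu)$. This proves the diagonal part of \eqref{early}.

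By the Hermite expansion, the empirical correlation changes by $O(\ell^{-2}+\nu/\ell)$ at layer $\ell$. Its total change after layer $k$ is therefore $O(1/k+\nu\log n)$. Gaussian integration by parts shows that $\Phi$ has Lipschitz constant $1+O(1/\ell)$ in the maximum norm on covariances of size $O(1/\ell)$. So at layer $k$ the empirical correlation is within $O(k^C\nu)$ of $\rho_k$. Taking $k$ to be a small power of $n$ proves \eqref{early}.

\subsection{Induction over training steps}

Take $\iota>0$ small, and put $\varepsilon=n^{-\iota}$ and $\ell_0=\lceil n\varepsilon^2\rceil$. The vector $\bm v$ is uniform and independent of the early layers. By \eqref{early} and H\"older continuity of the matrix square root, we can embed the $\bm\phi_x$ isometrically in $\bm v^\perp\subset\mathbb R^n$, within $O(n^{-c_4/2})$ of the initial vectors $\sqrt{2\ell_0/n}\,h_{\ell_0}(x)$. The embedded limit is independent of $U_{\ell_0},\dots,U_{L-1}$.

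Write $s=\ell/n$, and let $\bar h_\ell$ and $\bar d_\ell$ be the limiting solutions at depth $s$. By independence, for $\ell_0\le\ell<L$,
\begin{equation}\label{deloc}
\|U_\ell\bar h_\ell\|_\infty=\tO\big((ns)^{-1/2}\big),\qquad\|U_\ell\bar d_{\ell+1}\|_\infty=\tO(n^{-1/2}).
\end{equation}
The induction hypothesis is that $h_1$ has moved by $\tO(\varepsilon)$ and that, for $2\le\ell\le L$,
\begin{equation}\label{hyp}
\|nA_\ell-\cA(s)\|=\tO(\varepsilon s^{-1/2}),\qquad|nB_\ell-\bm b(s)|=\tO(\varepsilon/s).
\end{equation}
In particular $\sum\|A_\ell\|=O(1)$, so errors in either pass are amplified by at most a constant.

\emph{Forward pass.} For $\ell<\ell_0$, let $\hat h_\ell$ be the trajectory at initialization. For $\ell\ge\ell_0$, let
\[
\hat h_\ell=\bar h_\ell+\sum_{k=\ell_0}^{\ell-1}\big(\sigma_k(\bar h_k)-\E\sigma_k(\bar h_k)\big),
\]
where the expectation is over $U_k$. The summands are independent and centered, with second moments $O(|\bar h_k|^6/n^2)$. By Doob's inequality, the sum is uniformly $O(n^{-1/2+C\iota})$.

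We claim that $\hat h$ solves the trained forward equation with total defect $\tO(\varepsilon)$. There are three contributions.
\begin{itemize}
\item Before $\ell_0$, the defect per layer is $\tO(\varepsilon/\ell)$, by \eqref{early} and \eqref{hyp}.
\item The jump at $\ell_0$ is $O(\varepsilon)$, since $\bm h(s)=\bm\phi/\sqrt{2s}+O(\sqrt s)$ and $\iota$ is small.
\item After $\ell_0$, replacing the trained parameters by their limits costs $\tO(\varepsilon/\ell)$ per layer. By \eqref{deloc}, $\sigma_\ell-\mathrm{id}$ has Lipschitz constant $O(n^{-1+C\iota})$ between $\bar h_\ell$ and $\hat h_\ell$. So \eqref{mean} and \eqref{fwd} leave a defect of $O(n^{-3/2+C\iota})$ per layer.
\end{itemize}
It follows that $|h_\ell-\hat h_\ell|=\tO(\varepsilon)$ for all $\ell$. Telescoping the same error recursion also gives
\begin{equation}\label{diss}
\sum_\ell\Big(|h_\ell-\hat h_\ell|^2-|\sigma_\ell(h_\ell)-\sigma_\ell(\hat h_\ell)|^2\Big)=\tO(\varepsilon^2).
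\end{equation}

\emph{Backward pass.} For real $z>z'$, Cauchy--Schwarz gives
\[
(\tanh^2z-\tanh^2z')^2\le4(z-z')\int_{z'}^z\tanh^2\le4\big[(z-z')^2-(\tanh z-\tanh z')^2\big].
\]
So \eqref{diss} implies $\sum_\ell\|\nabla\sigma_\ell(h_\ell)-\nabla\sigma_\ell(\hat h_\ell)\|_F^2=\tO(\varepsilon^2)$. For $\ell\ge\ell_0$, \eqref{deloc} gives $\|\nabla\sigma_\ell(\hat h_\ell)-\nabla\sigma_\ell(\bar h_\ell)\|_F=O(n^{-1+C\iota})$. Hence
\begin{equation}\label{jac}
\sum_{\ell\ge\ell_0}\|\nabla\sigma_\ell(h_\ell)-\nabla\sigma_\ell(\bar h_\ell)\|_F=\tO(\sqrt n\,\varepsilon).
\end{equation}

For $\ell\ge\ell_0$, define
\[
\hat d_\ell=\bar d_\ell+\sum_{k=\ell}^{L-1}\big(\nabla\sigma_k(\bar h_k)-\E\nabla\sigma_k(\bar h_k)\big)\bar d_{k+1}.
\]
The summands have second moments $O(1/(nk))$, so the sum is uniformly $\tO(n^{-1/2})$. Insert $\hat d$ into the trained backward equation.
\begin{itemize}
\item Replacing $A_{\ell+1}$ by $\cA/n$ costs $\tO(\varepsilon)$ in total.
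\item By \eqref{deloc}, the vector $U_\ell(I+\cA/n)^T\hat d_{\ell+1}$ has entries $\tO(n^{-1/2})$. Both Jacobians in \eqref{jac} are diagonal in that basis, so replacing $h_\ell$ by $\bar h_\ell$ costs $\tO(\varepsilon)$ in total.
\item The remaining defect is $O(n^{-3/2+C\iota})$ per layer, by \eqref{mean} and \eqref{bwd}.
\end{itemize}
Thus $|d_\ell-\bar d_\ell|=\tO(\varepsilon)$ for $\ell\ge\ell_0$. For $\ell\le\ell_0$ we have $|d_\ell|\le C|d_{\ell_0}|=\tO(\varepsilon)$, because $|\bm d(s)|=O(\sqrt s)$.

\emph{Update.} The outputs agree with those of the limit up to $\tO(\varepsilon)$. For $\ell\ge\ell_0$, so do $d_\ell$ and $\sigma_\ell(h_\ell)$, and comparing \eqref{fin} with \eqref{gd} gives \eqref{hyp} at the next step. For $\ell\le\ell_0$, the updates of the network and of the limit each satisfy the bounds in \eqref{hyp} separately. Finally, $h_1$ moves by $\tO(\varepsilon)$. This closes the induction and proves Theorem~\ref{thm:limit}. \qed

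\end{document}
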